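\documentclass[11pt]{article}

\title{Notes about set-valued convex functions\\ without closed scalarizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\bs}{\backslash}
\newcommand{\pend}{\hfill $\square$}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}^{\vartriangle}}
\newcommand{\dom}{{\rm dom \,}}
\newcommand{\gr}{{\rm graph \,}}
\newcommand{\cl}{{\rm cl \,}}
\newcommand{\co}{{\rm co \,}}
\newcommand{\icr}{{\rm icr \,}}
\newcommand{\ri}{{\rm ri \,}}

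\begin{document}
\maketitle

\begin{abstract}
A closed convex set-valued function is determined by the closures of its linear
scalarizations, but the scalarizations themselves need not be closed. For every Banach
image space and every ordering cone, it is decided whether at least one of them must be
closed. The answer depends on the linear span $V$ of the dual cone, equipped with its
natural norm. For arbitrary proper functions, the condition is $\dim V < \infty$. If
improper closures are excluded, it is the reflexivity of $V$ for functions of one
variable, while for two or more variables the dual cone must also have a non-empty
intrinsic core. In each case, either the closed scalarizations always represent the
function, or there is a function which has none. As by-products, reflexive spaces and
separable quasi-reflexive spaces are characterized through convex programs which have a
duality gap for every non-zero linear objective.
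\end{abstract}

\section{Motivation and bibliographical comments}

Let $g$ be a function whose values are closed convex subsets of a space $Z$, stable under
the addition of a convex cone $C$. Such a function is usually handled through its
scalarizations
\[
\vp_{g,p}(x) = \inf_{z \in g(x)} -p(z),
\]
where $p$ runs through the non-zero elements of the negative dual cone $C^-$. Convexity
passes from $g$ to these extended real-valued functions, but closedness does not. Hamel
and Schrage \cite[example 5.23]{HS10} exhibit a closed convex $g$ with values in the plane
and a scalarization which is not lower semicontinuous. Their remedy \cite[proposition
5.24]{HS10}, which goes back to \cite{Schrage09}, is to replace each scalarization by its
closure, proper or not.

In that example, the bad direction lies on the boundary of $C^-$ and could simply be
discarded. Can one always discard the non-closed scalarizations instead of closing them?
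Is there, at least, always one closed scalarization? These are the questions of this note.
Since $\vp_{g,p}(x)$ is the value of a convex program and its closure, when proper, gives
the value of the dual program \cite{Rockafellar74}, we are asking whether a system of
convex constraints must admit some linear objective without a duality gap.

Most of the literature known to us concerns either all scalarizations at once or a single
one. Heyde and Schrage \cite[proposition 3.29]{HeydeSchrage} show that Hausdorff upper
continuity makes all of them lower semicontinuous. For vector-valued functions, the
distinction between a closed epigraph and closed scalarizations is discussed in
\cite{BGW09}. Duality gaps for a given objective are classical, see \cite{Zalinescu22} for
conic examples. A gap between a suitably chosen program and its bidual relaxation is
derived from non-reflexivity in \cite[example 3]{CHL26}. In finite dimensions, a positive
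answer to our questions is implicit in Rockafellar's theory of saddle functions
\cite[section 34]{Rockafellar70}. For locally convex spaces, it is remarked in
\cite[section 2.2]{HS12} that the directions with a closed proper scalarization suffice to
represent a closed convex proper function. Read literally, with no closure taken, this
fails for every cone in a Banach space whose dual cone is infinite dimensional. Example
\ref{ExHilbert} is a very short instance. The representation by closures is not affected.

We answer both questions for all Banach spaces $Z$ and all cones $C$. The relevant object
is the space $V = C^- - C^-$ with the norm \eqref{EqNormV}. First, every closed convex
proper function has a closed scalarization if and only if $\dim V < \infty$ (theorem
\ref{ThmProper}).

Secondly, one may suspect that improper functions are to blame, and admit only functions
$g$ all of whose scalarizations have proper closures. This leads to our main results,
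theorems \ref{ThmTotal} and \ref{ThmDomain}. On a given non-trivial compact convex domain
$K \subseteq \R^m$, a closed scalarization is guaranteed if and only if
\begin{quote}
$V$ is reflexive and, in addition, $C^-$ has a non-empty intrinsic core or $K$ has only
countably many extreme points.
\end{quote}
In this case the closed scalarizations even represent $g$. Thus, for $L^2$ with its usual
cone, functions on a polytope always have a dense set of closed scalarizations, whereas a
function on a disc may have none.

Finally, we show that a Banach space is non-reflexive if and only if it carries a feasible,
coercive, Lipschitz convex constraint which produces a finite positive duality gap for
\emph{every} non-zero linear objective (theorem \ref{ThmGap}). For symmetric constraints
there is a topological obstruction, and in separable spaces the dividing line moves from
reflexivity to quasi-reflexivity (theorem \ref{ThmSym}).

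Several ingredients are borrowed. The norm of $V$ is standard for ordered spaces
\cite{Jameson70}, and the main positive result is a Baire argument for a topology of
Sorgenfrey type on $C^-$. Non-reflexivity enters through a theorem of James
\cite{James64}. The use of weights to carry linear independence over to infinite sums is
in the spirit of \cite{ErdosStraus53}, and our application of the Borsuk--Ulam theorem
follows Krein, Krasnoselskii and Milman \cite{KKM48}. That convex sets detect reflexivity
while symmetric ones detect quasi-reflexivity is a pattern known from weak$^*$ derived
sets, see \cite{DavisLindenstrauss72}, \cite{Ostrovskii11}. The classical facts used
without proof are collected in the appendix.

\section{Set-valued functions and their scalarizations}

\subsection{Image spaces}

Throughout, $X \neq \cb{0}$ is a real normed space, $Z$ is a real Banach space with closed
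unit ball $B_Z$, and $C \subsetneq Z$ is a closed convex cone, possibly $\cb{0}$. We write
\[
C^- = \cb{p \in Z^* \colon \forall c \in C \colon p(c) \leq 0}, \quad
W = C^- \cap B_{Z^*},
\]
and use the image space
\[
\Q = \Q(Z,C) = \cb{A \subseteq Z \colon A = \cl\co(A + C)}
\]
of \cite{HS10}. A function $g \colon X \to \Q$ is convex (closed) if its graph is convex
(closed). It is proper if $\dom g = \cb{x \colon g(x) \neq \emptyset}$ is non-empty and $Z$
is not a value of $g$.

For an extended real-valued function $\vp$, closed means lower semicontinuous (l.s.c.),
and $\cl\vp$ is the l.s.c.\ hull. The support function of a subset $A$ of $Z$ or $Z^{**}$
is $\sigma_A(p) = \sup_{a \in A} \langle a, p\rangle$, $p \in Z^*$, with
$\sigma_\emptyset \equiv -\infty$.

\begin{definition}
Let $g \colon X \to \Q$ be closed and convex. Its scalarizations are the functions
$\vp_{g,p}(x) = -\sigma_{g(x)}(p)$ with $p \in C^-\bs\cb{0}$. A set $\Gamma \subseteq
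C^-\bs\cb{0}$, or the corresponding family of scalarizations, represents $g$ if
\[
\forall x \in X \colon \quad g(x) = \bigcap_{p \in \Gamma}
\cb{z \in Z \colon \vp_{g,p}(x) \leq -p(z)}.
\]
The function $g$ is called totally proper if $\cl\vp_{g,p}$ is proper for every $p \in
C^-\bs\cb{0}$. It is called bounded below if $\dom g \neq \emptyset$ and there is $r > 0$
such that $\vp_{g,p} \geq -r\norm{p}$ for all these $p$.
\end{definition}

A function which is bounded below is totally proper, and a totally proper one is proper.
If $\dim X < \infty$, then totally proper just means that no scalarization is improper. A
set which represents a proper function is non-empty.

\subsection{Closures of scalarizations}

Let $g$ be closed and convex, and let $x \in X$. The sets
\[
A_n(x) = \cl \bigcup \cb{g(y) \colon \norm{y - x} \leq 1/n}
\]
belong to $\Q$ and decrease. Their intersection is $g(x)$ because the graph is closed.
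Define
\begin{equation}
\label{EqH} h_x(p) = \inf_n \sigma_{A_n(x)}(p), \quad p \in Z^*.
\end{equation}
Then $(\cl\vp_{g,p})(x) = -h_x(p)$ and $\sigma_{g(x)} \leq h_x$. Hence
\begin{equation}
\label{EqLsc} \vp_{g,p} \text{ is l.s.c.\ at } x \quad \Longleftrightarrow \quad
\sigma_{g(x)}(p) = h_x(p).
\end{equation}
Separating points from the sets $A_n(x)$ we obtain the representation by closures,
\begin{equation}
\label{EqRep} g(x) = \cb{z \in Z \colon \forall p \in C^- \colon p(z) \leq h_x(p)}.
\end{equation}

If $x \notin \cl\dom g$, then $h_x \equiv -\infty$ and all scalarizations are l.s.c.\ at
$x$. If $x \in \cl\dom g$, then $\dom h_x = \cb{h_x < +\infty} \subseteq C^-$. As a
decreasing limit of support functions, $h_x$ is positively homogeneous and subadditive
with respect to the inf-addition, in which $(+\infty) + (-\infty) = +\infty$.

\begin{proposition}
\label{PropHull} Let $Z$ be reflexive and $x \in \cl\dom g$. Then $\sigma_{g(x)} = \cl h_x$
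on $\dom h_x$, where the closure refers to the norm of $Z^*$.
\end{proposition}

{\sc Proof.} If $\cl h_x$ is proper, then it is the support function of the set of its
linear minorants in $Z^{**} = Z$. This set is $g(x)$ by \eqref{EqRep}. If $\cl h_x$ is
improper, then it equals $-\infty$ on $\dom h_x$, and so does its minorant
$\sigma_{g(x)}$. \pend

\subsection{The span of the dual cone}

We equip $V = C^- - C^-$ with the norm
\begin{equation}
\label{EqNormV} \norm{u}_V = \inf\cb{\norm{p} + \norm{q} \colon p, q \in C^-, \; u = p - q}.
\end{equation}
It agrees with the norm of $Z^*$ on $C^-$, and its unit ball is the weak$^*$ compact set
$\co(W \cup -W)$. The intrinsic core $\icr C^-$ consists of those $p \in C^-$ such that for
each $u \in V$ there is $\eps > 0$ with $p + \eps u \in C^-$. It suffices to require this
for $u \in -C^-$.

Let $Y$ be the Banach space obtained from $Z$ and the seminorm $z \mapsto \sup_{p \in W}
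|p(z)|$ by factoring out the kernel and completing. Let $\iota \colon Z \to Y$ be the
canonical map and $C_Y = \cl\iota(C)$. By the bipolar theorem, $Y^* = V$ isometrically.
The negative dual cone of $C_Y$ is again $C^-$.

\begin{proposition}
\label{PropReduce} The formula $g(x) = \iota^{-1}(\tilde g(x))$ maps the closed convex
functions $\tilde g \colon X \to \Q(Y, C_Y)$ onto the closed convex functions $g \colon X
\to \Q(Z,C)$, and it preserves all scalarizations. A set which represents $\tilde g$ also
represents $g$.
\end{proposition}

{\sc Proof.} Clearly, $g$ is closed and convex if $\tilde g$ is. Conversely, the graph of a
closed convex $g$ is given by inequalities $x^*(x) + p(z) \leq r$ with $p \in C^-$, and the
same inequalities define a suitable $\tilde g$.

Let $A \in \Q(Y, C_Y)$ be non-empty. Define the proper sublinear function $s$ on $Z^*$ by
$s = \sigma_A$ on $C^-$ and $s = +\infty$ elsewhere. The sets
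\[
\cb{s \leq r} \cap nB_{Z^*} = \cb{p \in C^- \colon \norm{p}_V \leq n, \; \sigma_A(p) \leq r}
\]
are compact for $\sigma(V, Y)$, hence for $\sigma(Z^*, Z)$. By the Krein--\v{S}mulian
theorem, $s$ is weak$^*$ l.s.c. It is therefore the support function of
\[
\cb{z \in Z \colon \forall p \in C^- \colon p(z) \leq \sigma_A(p)} = \iota^{-1}(A).
\]
So the scalarizations are preserved. The last claim follows by taking preimages. \pend

\medskip Passing from $(Z, C)$ to $(Y, C_Y)$, we may thus assume whenever convenient that
\begin{equation}
\label{EqN} B_{Z^*} = \co(W \cup -W).
\end{equation}
Then $V = Z^*$, and $\norm{c} = \max_{p \in W} -p(c)$ for $c \in C$. Moreover, $\icr C^-$ is
then the norm interior of $C^-$, since core and interior of a closed convex subset of a
Banach space coincide.

\section{Closed scalarizations}

\subsection{Finite dimensional dual cones}

The following argument is the usual one for saddle functions. We include it because $X$
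may be infinite dimensional.

\begin{proposition}
\label{PropFinite} If $\dim V < \infty$, then every closed convex proper $g \colon X \to
\Q$ is represented by its closed proper scalarizations.
\end{proposition}

{\sc Proof.} We assume \eqref{EqN}, so $\dim Z < \infty$. Let $D$ be the convex cone of all
$p \in C^-$ such that $\sigma_{\gr g}(x^*, p) < +\infty$ for some $x^* \in X^*$. A
scalarization $\vp_{g,p}$ has a continuous affine minorant if and only if $p \in D$.
Otherwise, its closure is $-\infty$ on $\cl\dom g$. Hence $\dom h_x = D$ for every $x \in
\cl\dom g$. On the relative interior $\ri D$ we have $h_x = \cl h_x = \sigma_{g(x)}$ by
proposition \ref{PropHull}. So $\vp_{g,p}$ is closed and proper for $p \in \ri
D\bs\cb{0}$.

Let $z \notin g(x)$. There is $(x^*, p) \in X^* \times D$ such that
\[
x^*(x) + p(z) > \sigma_{\gr g}(x^*, p).
\]
If $x \in \dom g$, then $p \neq 0$. Since $g$ is proper, this shows $D \neq \cb{0}$. Choose
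$p_0 \in \ri D\bs\cb{0}$ and $x_0^*$ with $\sigma_{\gr g}(x_0^*, p_0) < +\infty$. For small
$\eta > 0$, the displayed inequality persists for $(x^* + \eta x_0^*, p + \eta p_0)$, and
$p' = p + \eta p_0$ belongs to $\ri D\bs\cb{0}$. It follows that $p'(z) >
\sigma_{g(x)}(p')$. \pend

\subsection{The reflexive case}

\begin{theorem}
\label{ThmDense} Let $V$ be reflexive, and let $g \colon X \to \Q$ be closed, convex and
totally proper.
\\
(a) Let $S \subseteq X$ be countable. The set of all $p \in C^-\bs\cb{0}$ such that
$\vp_{g,p}$ is l.s.c.\ at every point of $S$ is norm dense in $C^-$ and represents $g$.
\\
(b) If $\icr C^- \neq \emptyset$, then $\vp_{g,p}$ is closed for every $p \in \icr
C^-\bs\cb{0}$, and these scalarizations represent $g$.
\end{theorem}

{\sc Proof.} We assume \eqref{EqN}, so $Z$ is reflexive. Only points $x \in \cl\dom g$ need
to be considered.

Call a set $p + \eps W$ with $p \in C^-$ and $\eps > 0$ a cell. Call $N \subseteq C^-$ thin
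if every cell includes a cell disjoint from $N$. For example, $\cb{0}$ is thin. Cells are
closed and include cells of arbitrarily small diameter. By Cantor's intersection theorem,
no cell is covered by countably many thin sets.

{\em Step 1: a local bound.} Fix $x$. As $h_x < +\infty$ on $C^-$, the closed sets
$\cb{p \in C^- \colon \sigma_{A_n(x)}(p) \leq n}$ cover the complete metric space $C^-$. By
Baire's theorem, one of them includes a cell $p_0 + \rho W$. Thus $h_x \leq M$ on this cell
for some $M > 0$, and sublinearity gives
\begin{equation}
\label{EqBound} \forall p \in C^-, \; \forall \eta > 0 \colon \quad
h_x \leq h_x(p) + \eta M \quad \text{on} \quad p + \eta p_0 + \eta\rho W.
\end{equation}

{\em Step 2: a set $\Gamma \subseteq C^-\bs\cb{0}$ which meets every cell represents $g$.}
If $z \notin g(x)$, then \eqref{EqRep} provides $p \in C^-$ with $h_x(p) < p(z)$. By
\eqref{EqBound}, for small $\eta$ we have $\sigma_{g(x)}(p') \leq h_x(p') < p'(z)$ for all
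$p'$ in the cell $p + \eta p_0 + \eta\rho W$. One of these $p'$ belongs to $\Gamma$.

{\em Step 3: for $r \in \R$, the set
\[
N_{x,r} = \cb{p \in C^- \colon \sigma_{g(x)}(p) < r \leq h_x(p)}
\]
is thin.} Consider a cell $p_1 + 2\eps W$. If $p_1 + \eps W$ misses $N_{x,r}$, we are done.
Otherwise, take $p$ in the intersection. It suffices to find a cell in $p + \eps W$ on
which $h_x < r$.

Choose $r' \in \R$ and $\eta > 0$ such that
\[
\sigma_{g(x)}(p) < r', \quad r' + \eta M < r, \quad \eta(\norm{p_0} + \rho) \leq \eps.
\]
By proposition \ref{PropHull}, there is $p' \in C^-$ with $h_x(p') < r'$ and $\norm{p' - p}
\leq \eta\rho/2$. By \eqref{EqN}, there are $a, b \in \frac{\eta\rho}{2}W$ with $p + a = p'
+ b$. Now consider the cell
\[
p + a + \eta p_0 + \tfrac{\eta\rho}{2}W = p' + b + \eta p_0 + \tfrac{\eta\rho}{2}W.
\]
The left hand side shows that it lies in $p + \eps W$. The right hand side and
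\eqref{EqBound} show that $h_x < r$ on it.

{\em Step 4: conclusion.} By \eqref{EqLsc}, the set in (a) is obtained from $C^-$ by
removing $\cb{0}$ and the sets $N_{x,r}$ with $x \in S$ and $r$ rational. So it meets every
cell, and (a) follows from step 2.

In the situation of (b), $W$ has interior points. By step 1, the convex function $h_x$ is
bounded above on an open set. Hence $h_x = \cl h_x = \sigma_{g(x)}$ on the interior of
$\dom h_x = C^-$, for every $x$. Since $\icr C^-\bs\cb{0}$ meets every cell, step 2 applies
again. \pend

\section{Non-closed scalarizations}

The functions in this section are defined on $\R^m$. If $\dim X \geq m$, then composing
with a continuous linear surjection $X \to \R^m$ gives functions on $X$. This preserves
properness, boundedness below and closedness of the domain. Non-closed scalarizations stay
non-closed, since the surjection has a continuous right inverse.

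\subsection{Independent constraints}

\begin{example}
\label{ExHilbert} Let $Z = \ell^2$, $C = \ell^2_+$ and
\[
g(t) = \cb{z \in \ell^2 \colon \forall j \geq 1 \colon z_j \geq 1 - jt}, \quad t \in \R.
\]
This function is closed, convex and proper with $\dom g = (0, \infty)$. For $w \in
\ell^2_+\bs\cb{0}$ and $t > 0$ we have $\vp_{g,-w}(t) = \sum_j w_j(1 - jt)$. This is
$-\infty$ if $\sum_j jw_j = \infty$, and otherwise it has a finite limit as $t \downarrow
0$. Since $\vp_{g,-w}(0) = +\infty$, no scalarization is closed.
\end{example}

Neither the particular cone nor the open domain is essential.

\begin{proposition}
\label{PropIndep} Let $\dim V = \infty$.
\\
(a) There is a closed convex proper $g \colon \R \to \Q$ without a closed scalarization.
\\
(b) There is a closed convex proper $g \colon \R \to \Q$ with $\dom g = [0, \infty)$ and
without a closed proper scalarization. If $Z$ is separable, one can achieve that $g(0) =
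C$ and that no scalarization is l.s.c.\ at $0$.
\end{proposition}

{\sc Proof.} Let $q_1, q_2, \ldots \in C^-$ be linearly independent, and let $b_1, b_2,
\ldots \in \R$. Put $z_0 = 0$, choose $z_n \in Z$ with $q_j(z_n) = b_j$ for $j \leq n$, and
define
\[
M_j = j\Big(\norm{q_j} + |b_j| + \max_{n < j}|q_j(z_n)|\Big).
\]
Let $g(t) = \emptyset$ for $t < 0$, and
\[
g(t) = \cb{z \in Z \colon \forall j \colon q_j(z) \leq b_j + tM_j} \quad \text{for } t \geq 0.
\]
Since $|q_j(z_n) - b_j| \leq M_j/j$ for $j > n$, we have $z_n \in g(t)$ whenever $t > 0$
and $n \geq 1/t$. Thus $g$ is closed, convex and proper.

We claim that each $p$ with $h_0(p) < +\infty$ satisfies
\begin{equation}
\label{EqSeries} p = \sum_j \lambda_j q_j \quad \text{and} \quad
h_0(p) \geq \sum_j \lambda_j b_j
\end{equation}
for some $\lambda_j \geq 0$ with $\sum_j \lambda_j M_j < \infty$. Both series then converge
absolutely. Indeed, $p$ is bounded above on $g(t)$ for some $t > 0$. For $n \geq 2/t$, this
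set includes $z_n + \frac{t}{2}L^\circ$, where $L^\circ = \cb{z \colon \forall j \colon
q_j(z) \leq M_j}$ is the polar of
\[
L = \Big\{\sum_j \mu_j q_j/M_j \colon \mu_j \geq 0, \; \sum_j \mu_j \leq 1\Big\}.
\]
The set $L$ is convex, contains $0$, and is norm compact because $q_j/M_j \to 0$. By the
bipolar theorem, $p$ lies in a multiple of $L$. This gives the numbers $\lambda_j$.
Moreover,
\[
\Big|p(z_n) - \sum_j \lambda_j b_j\Big| \leq \sum_{j > n} \lambda_j M_j \to 0,
\]
which proves the inequality in \eqref{EqSeries}.

(a) Take $b_j = -j\norm{q_j}$. Then $g(0) = \emptyset$, whereas $h_0 > -\infty$ by
\eqref{EqSeries}.

(b) Let $P \subseteq C^-$ be a weak$^*$ closed, weak$^*$ separable convex cone with infinite
dimensional span, for instance the one generated by a linearly independent sequence. If
$Z$ is separable, take $P = C^-$. Let $(p_j)$ list each element of a countable weak$^*$
dense subset of $P$ infinitely often. Choose $q_j \in P$ outside the span of $q_1, \ldots,
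q_{j-1}$ with $\norm{q_j - p_j} \leq 1/j$, and take $b_j = 1$.

The $q_j$ are weak$^*$ dense in $P$, so $g(0) = \cb{z \colon \forall q \in P \colon q(z)
\leq 0}$. If $p \notin P$, then $\vp_{g,p}(0) = -\infty$. If $p \in P\bs\cb{0}$, then
$\sigma_{g(0)}(p) = 0 < h_0(p)$ by \eqref{EqSeries}. \pend

\subsection{Directions outside the intrinsic core}

In the rest of this section, all $\Q$-valued functions will be bounded below. Let
$\delta(z)$ be the distance from $z$ to $C$, so that $p(z) \leq \norm{p}\delta(z)$ for $p
\in C^-$. For $v \in C^-$ put
\[
I_v = \cb{p \in C^- \colon \exists \eps > 0 \colon p - \eps v \in C^-}.
\]
Then $\icr C^- = \bigcap_{v \in C^-} I_v$. Define $g_v(t) = \emptyset$ for $t < 0$, and
\[
g_v(t) = \cb{z \in Z \colon \delta(z) \leq 1, \; v(z) \leq 0, \; \delta(z)^2 \leq -t\,v(z)}
\quad \text{for } t \geq 0.
\]

\begin{proposition}
\label{PropJump} The function $g_v \colon \R \to \Q$ is closed, convex and bounded below.
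Its values grow with $t$, and $g_v(0) = C$. For $p \in C^-$,
\[
J_v(p) := \lim_{t \downarrow 0} \sigma_{g_v(t)}(p) =
\left\{\begin{array}{ccl} 0 & : & p \in I_v, \\ \norm{p} & : & p \notin I_v.
\end{array}\right.
\]
In particular, the scalarization $\vp_{g_v,p}$ is closed if and only if $p \in I_v$.
\end{proposition}

{\sc Proof.} The graph is convex since $\delta$ is convex and the geometric mean of $t$ and
$-v(z)$ is concave. Adding an element of $C$ increases neither $\delta$ nor $v$, so the
values are in $\Q$. We have $0 \leq \sigma_{g_v(t)}(p) \leq \norm{p}$ for $t \geq 0$. It
remains to compute the limit.

Let $t > 0$. If $p - \eps v \in C^-$, then for $z \in g_v(t)$
\[
p(z) \leq \norm{p - \eps v}\delta(z) - \frac{\eps}{t}\delta(z)^2
\leq \frac{t}{4\eps}\norm{p - \eps v}^2.
\]
If $p \notin I_v$, then for each $\eps > 0$ there is $c \in C$ with $\eps v(c) < p(c) \leq
0$. Scale it so that $v(c) = -1$. With $R = \norm{v} + 1/t$ we have $B_Z + Rc \subseteq
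g_v(t)$. Hence $\sigma_{g_v(t)}(p) \geq \norm{p} - R\eps$, and $\eps$ was arbitrary. \pend

\begin{remark}
Let $C = \ell^2_+ \subseteq \ell^2$, and let all coordinates of $v$ be negative. Then $I_v =
\bigcup_n (v/n + C^-)$ is meager in $C^-$ for the norm topology, because it misses all
finitely supported vectors. So the dense set in theorem \ref{ThmDense} (a) need not be
residual. This is the reason for working with cells instead of balls.
\end{remark}

\subsection{The non-reflexive case}

We first approximate subsets of the bidual by convex functions of a real variable.

\begin{proposition}
\label{PropBidual} Let $f_n = a_n\norm{\cdot} + \psi_n \colon Z^{**} \to \R$, $n \geq 1$,
where $a_n \geq 0$ and $\psi_n$ is convex and weak$^*$ continuous. Assume that the $f_n$
are uniformly bounded on $B_{Z^{**}}$ and that
\[
E = \cb{e \in B_{Z^{**}} \colon \forall n \colon f_n(e) \leq 0} \neq \emptyset.
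\]
Put $k(t) = \cb{z \in B_Z \colon \forall n \colon f_n(z) \leq nt}$ for $t \geq 0$, and
$k(t) = \emptyset$ for $t < 0$. Then $k$ has a closed convex graph, $k(0) = E \cap Z$, the
sets $k(t)$ with $t > 0$ are non-empty, and $\lim_{t \downarrow 0}\sigma_{k(t)} = \sigma_E$.
\end{proposition}

{\sc Proof.} The first two claims are clear. Let $t > 0$ and $e \in E$. By Goldstine's
theorem, $e$ is the weak$^*$ limit of a net $(z_\alpha)$ in $Z$ with $\norm{z_\alpha} \leq
\norm{e}$. Then $\limsup_\alpha f_n(z_\alpha) \leq 0$ for each $n$. All but finitely many
of the inequalities defining $k(t)$ hold on the whole of $B_Z$, so $z_\alpha \in k(t)$
eventually.

Thus $E$ lies in the weak$^*$ closure of each $k(t)$, $t > 0$. Since the $f_n$ are weak$^*$
l.s.c., $E$ is the intersection of these nested weak$^*$ compact sets. The formula for
$\sigma_E$ follows by compactness. \pend

\begin{theorem}
\label{ThmNonRefl} If $V$ is not reflexive, then there is a closed convex $g \colon \R \to
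\Q$, bounded below and with $\dom g = [0, \infty)$, such that
\[
\forall p \in C^-\bs\cb{0} \colon \quad
-\infty < (\cl\vp_{g,p})(0) < \vp_{g,p}(0) < +\infty.
\]
\end{theorem}

{\sc Proof.} We assume \eqref{EqN}, so $Z$ is not reflexive.

{\em Step 1: a cone in the bidual.} By James' theorem, there are $y_m \in B_Z$ and $w_j \in
B_{Z^*}$ with $w_j(y_m) \geq 1/2$ for $j \leq m$ and $w_j(y_m) = 0$ for $j > m$. Write $w_j
= p_j - q_j$ with $p_j, q_j \in W$. After passing to subsequences, both iterated limits of
$p_j(y_m)$ and of $q_j(y_m)$ exist. They differ for at least one of the sequences $(p_j)$,
$(q_j)$, which we call $(v_j)$. Replacing all $y_m$ by $-y_m$ if necessary, we get
\[
\gamma := \lim_m \lim_j v_j(y_m) - \lim_j \lim_m v_j(y_m) > 0.
\]
Let $v \in W$ and $e_0 \in Z^{**}$ be weak$^*$ cluster points of $(v_j)$ and $(y_m)$, and
put $u_j = v_j - v$. Then $0$ is a weak$^*$ cluster point of $(u_j)$, and
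\[
\norm{u_j} \leq 2, \quad \lim_j u_j(y_m) = 0 \; \text{ for each } m, \quad
\lim_j e_0(u_j) = -\gamma.
\]
Consider the cone
\[
U = \Big\{e \in Z^{**} \colon \limsup_j e(u_j) < 0\Big\}.
\]
It has the following property:
\begin{equation}
\label{EqU} \forall p \in Z^*\bs\cb{0} \; \exists e \in U \colon \quad e(p) > 0.
\end{equation}
Indeed, choose $z \in Z$ with $\norm{z} \leq \gamma/4$ and $p(z) > 0$, then $m$ with
$|e_0(p) - p(y_m)| < p(z)$, and take $e = e_0 - y_m + z$.

{\em Step 2: the function.} Call $e \in Z^{**}$ minorized if there is $z \in Z$ with $p(z)
\leq e(p)$ for all $p \in C^-$. We distinguish two cases.

Case A: some $e_1 \in U$ is minorized. We may assume $\norm{e_1} \leq 1$. Choose $\beta >
0$ and $j_0$ such that $e_1$ belongs to
\[
E = \cb{e \in B_{Z^{**}} \colon \forall j \geq j_0 \colon e(u_j) \leq -\beta}.
\]

Case B: no element of $U$ is minorized. Then we put
\begin{equation}
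\label{EqE} E = \Big\{e \in B_{Z^{**}} \colon \forall j \geq i \geq 1 \colon \;
\frac{\norm{e}}{i} + e(u_j) \leq \frac{1}{i^2}\Big\},
\end{equation}
which contains $0$.

In both cases, proposition \ref{PropBidual} provides a function $k$. Let the graph of $g$
be the closure of the convex set $\cb{(t, z) \colon z \in k(t) + g_v(t)}$. Then $g$ is
closed and convex with values in $\Q$, and $\vp_{g,p} \geq -2\norm{p}$. Its domain lies
between $(0, \infty)$ and $[0, \infty)$. Since the values of $k$ and $g_v$ grow with $t$,
\[
k(1/n) + g_v(1/n) \subseteq A_n(0) \subseteq \cl\big(k(2/n) + g_v(2/n)\big).
\]
Hence $h_0 = \sigma_E + J_v$ on $C^-$. We use \eqref{EqRep} with $p + \eps v \in I_v$ in
place of $p$ and let $\eps \downarrow 0$. As $J_v \geq 0$, this yields
\begin{equation}
\label{EqZero} g(0) = \cb{z \in Z \colon \forall p \in C^- \colon p(z) \leq \sigma_E(p)}.
\end{equation}
It remains to show $g(0) \neq \emptyset$ and $\sigma_{g(0)}(p) < h_0(p)$ for $p \in
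C^-\bs\cb{0}$.

{\em Step 3: case A.} The set $g(0)$ is non-empty because $e_1$ is minorized. If $p \notin
I_v$, then
\[
\sigma_{g(0)}(p) \leq \sigma_E(p) < \sigma_E(p) + \norm{p} = h_0(p).
\]
If $p - \eps v \in C^-$ for some $\eps > 0$, then $p + \eps u_j \in C^-$ for all $j$. For
$z \in g(0)$ and $j \geq j_0$ we obtain
\[
p(z) + \eps u_j(z) \leq \sigma_E(p + \eps u_j) \leq \sigma_E(p) - \eps\beta.
\]
Since $0$ is a cluster point of the numbers $u_j(z)$, it follows that $\sigma_{g(0)}(p)
\leq h_0(p) - \eps\beta$.

{\em Step 4: case B.} Taking $i > 1/\norm{e}$ in \eqref{EqE} we see that $E\bs\cb{0}
\subseteq U$. Conversely, let $e \in U$. There is $i_0$ such that $\norm{e}/i + e(u_j) \leq
0$ whenever $j \geq i \geq i_0$. Hence $\lambda e \in E$ if $\lambda > 0$ and
$3\lambda\norm{e} \leq 1/i_0^2$. Together with \eqref{EqU}, this gives
\begin{equation}
\label{EqPos} \forall p \in Z^*\bs\cb{0} \colon \quad \sigma_E(p) > 0.
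\end{equation}

Let $z \in g(0)$. The weak$^*$ compact convex set $E - z$ meets the weak$^*$ closed cone
$\cb{e \in Z^{**} \colon e \geq 0 \text{ on } C^-}$. Otherwise, separation would give $p
\in Z^*$ which is non-negative on this cone and satisfies $\sigma_E(p) < p(z)$. The cone
includes $-C$, so $p \in C^-$, contrary to \eqref{EqZero}.

Thus there is $e \in E$ with $p(z) \leq e(p)$ for all $p \in C^-$. Being minorized, $e$ is
not in $U$. So $e = 0$ and $z \in C$. We conclude that $g(0) = C$, and $\sigma_{g(0)}(p) =
0 < \sigma_E(p) \leq h_0(p)$ by \eqref{EqPos}. \pend

\subsection{Domains with many extreme points}

If $V$ is reflexive, theorem \ref{ThmDense} shows that countably many points cannot spoil
all scalarizations. If $\icr C^- = \emptyset$, a Cantor set of points can.

\begin{theorem}
\label{ThmCantor} Let $\icr C^- = \emptyset$, and let $K \subseteq \R^m$ be a compact convex
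set with uncountably many extreme points. Then there is a closed convex $g \colon \R^m \to
\Q$, bounded below and with $\dom g = K$, such that for every $p \in C^-\bs\cb{0}$ there is
$x \in K$ with
\[
\vp_{g,p}(x) = 0 \quad \text{and} \quad (\cl\vp_{g,p})(x) \leq -\tfrac12\norm{p}.
\]
\end{theorem}

{\sc Proof.} We assume \eqref{EqN} and $0 \in \ri K$. No $p \in C^-$ satisfies $p(c) \leq
-\eps\norm{c}$ on $C$ with some $\eps > 0$, since this would imply $p + \eps B_{Z^*}
\subseteq C^-$. Therefore, for each $n \geq 1$, the weak$^*$ open sets
\[
\cb{p \in Z^* \colon p(c) > -2^{-n-1}}, \quad c \in C, \; \norm{c} = n,
\]
cover $W$. By compactness, a finite set $F_n$ of such vectors $c$ suffices.

Let $\Theta = \prod_n F_n$ with the product topology. This space embeds into the Cantor
set, which in turn embeds into the set of extreme points of $K$. Fix a continuous
injection $\theta \mapsto x_\theta$ from $\Theta$ into the latter set. For $\theta \in
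\Theta$ and $l \geq 1$ put
\[
x_{\theta,l} = (1 - 1/l)\,x_\theta, \quad
D_{\theta,l} = B_Z + \theta_1 + \ldots + \theta_l + C,
\]
and define $g$ by
\[
\gr g = \cl\co\Big((K \times C) \cup \bigcup_{\theta, l} \cb{x_{\theta,l}} \times
D_{\theta,l}\Big).
\]
Then $g$ is closed and convex with values in $\Q$, its domain is $K$, and $\vp_{g,p} \geq
-\norm{p}$.

We claim that $g(x_\theta) = C$ for each $\theta$. Fix $\theta$, $q \in W$ and $n \geq 2$.
Choose $v \in W$ with $v(\theta_n) = -n$, and put $q' = q + \frac{2}{n}v \in C^-$. Then
$\norm{q'} \leq 2$ and $q'(\theta_n) \leq -2$. Consequently, $q' \leq 2$ on every
$D_{\theta',l}$, and $q' \leq 0$ on $D_{\theta',l}$ if $l \geq n$ and $\theta'_n =
\theta_n$. For all remaining pairs $(\theta', l)$, the point $x_{\theta',l}$ lies in the
compact set
\[
K' = (1 - 1/n)K \cup \cb{s\,x_{\theta'} \colon 0 \leq s \leq 1, \; \theta'_n \neq \theta_n}
\subseteq K.
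\]
The extreme point $x_\theta \neq 0$ does not belong to $K'$. Hence $(x_\theta, 0)$ is the
only point above $x_\theta$ of the compact convex set $\co\big((K \times \cb{0}) \cup (K'
\times \cb{2})\big)$. Separating $(x_\theta, 1/n)$ strictly from this set, we obtain an
affine function $a$ on $\R^m$ with
\[
a \geq 0 \text{ on } K, \quad a \geq 2 \text{ on } K', \quad a(x_\theta) \leq 1/n.
\]
The inequality $q'(z) \leq a(x)$ holds on the set generating $\gr g$, hence on $\gr g$. For
$z \in g(x_\theta)$ it gives $q(z) \leq (1 + 2\norm{z})/n$. Since $n$ and $q$ were
arbitrary, $z \in C$. This proves the claim.

Finally, let $p \in C^-$ with $\norm{p} = 1$. Choose $\theta \in \Theta$ with $p(\theta_n)
> -2^{-n-1}$ for all $n$. Then $\vp_{g,p}(x_{\theta,l}) \leq -1/2$ for all $l$, while
$x_{\theta,l} \to x_\theta$ and $\vp_{g,p}(x_\theta) = 0$. \pend

\section{Characterization theorems}

The results of the last two sections match each other exactly.

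\begin{theorem}
\label{ThmProper} For any $X$, $Z$ and $C$, the following are equivalent:
\\
(a) $\dim V < \infty$;
\\
(b) every closed convex proper $g \colon X \to \Q$ is represented by its closed proper
scalarizations;
\\
(c) every such $g$ has a closed scalarization;
\\
(d) every such $g$ with a closed domain has a closed proper scalarization.
\end{theorem}

{\sc Proof.} Proposition \ref{PropFinite} shows that (a) implies (b), which implies (c) and
(d). If (a) fails, then so do (c) and (d) by proposition \ref{PropIndep}. \pend

\begin{theorem}
\label{ThmTotal} For any $X$, $Z$ and $C$, the following are equivalent:
\\
(a) $V$ is reflexive and, in addition, $\icr C^- \neq \emptyset$ or $\dim X = 1$;
\\
(b) every closed convex totally proper $g \colon X \to \Q$ is represented by its closed
scalarizations;
\\
(c) every closed convex $g \colon X \to \Q$ which is bounded below and has a closed domain
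has a closed scalarization.
\end{theorem}

{\sc Proof.} Assume (a). If $\icr C^- \neq \emptyset$, then (b) holds by theorem
\ref{ThmDense} (b). If $\dim X = 1$, then a proper convex function is l.s.c.\ except
possibly at the endpoints of its domain. So (b) follows from theorem \ref{ThmDense} (a)
with $S$ being the boundary of $\dom g$. Clearly, (b) implies (c).

If $V$ is not reflexive, then (c) fails by theorem \ref{ThmNonRefl}. If $\icr C^- =
\emptyset$ and $\dim X \geq 2$, it fails by theorem \ref{ThmCantor} applied to a disc.
\pend

\begin{theorem}
\label{ThmDomain} Let $K \subseteq \R^m$ be compact and convex with more than one point. The
following are equivalent:
\\
(a) $V$ is reflexive and, in addition, $\icr C^- \neq \emptyset$ or $K$ has at most
countably many extreme points;
\\
(b) every closed convex $g \colon \R^m \to \Q$ with domain $K$ and without improper
scalarizations is represented by its closed scalarizations;
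\\
(c) every closed convex $g \colon \R^m \to \Q$ with domain $K$ which is bounded below has a
closed scalarization.
\end{theorem}

{\sc Proof.} Assume (a). In view of theorem \ref{ThmDense} (b), we may suppose that $K$ has
countably many extreme points. Then $K$ is the union of the countably many sets $\ri\co F$,
where $F$ is a finite set of extreme points. Let $S$ be a countable set which includes a
dense subset of each of them. For $g$ as in (b), the functions $\vp_{g,p}$ and
$\cl\vp_{g,p}$ are finite and convex on $K$. Their restrictions to each $\ri\co F$ are
therefore continuous. If they agree on $S$, they agree on $K$, and both are $+\infty$
elsewhere. So (b) follows from theorem \ref{ThmDense} (a). Clearly, (b) implies (c).

If $V$ is not reflexive, take $g$ from theorem \ref{ThmNonRefl} and an affine function $a$
with $a(K) = [0,1]$. The function equal to $g(a(x))$ on $K$ and to $\emptyset$ elsewhere
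violates (c), as one sees on a segment in $K$ along which $a$ runs from $0$ to $1$. The
other way in which (a) can fail is covered by theorem \ref{ThmCantor}. \pend

\medskip We can also say which directions may be chosen before the function is known.

\begin{theorem}
\label{ThmSafe} Let $p \in C^-\bs\cb{0}$. Then $\vp_{g,p}$ is closed for every closed convex
totally proper $g \colon X \to \Q$ if and only if $V$ is reflexive and $p \in \icr C^-$.
\end{theorem}

{\sc Proof.} The condition is sufficient by theorem \ref{ThmDense} (b). It is necessary by
theorem \ref{ThmNonRefl} and proposition \ref{PropJump}. \pend

\section{Applications}

\subsection{Some classical cones}

\begin{example}
All statements in this example concern closed convex totally proper functions.
\\
(a) If $Z$ is a Banach lattice with its positive cone, then $V = Z^*$ with an equivalent
norm. For $c_0$, $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$, there is thus a function on an
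interval without a closed scalarization.
\\
(b) For $L^r[0,1]$, $1 < r < \infty$, the space $V$ is reflexive and $\icr C^- =
\emptyset$. Functions on a polytope are represented by their closed scalarizations,
although no direction serves all of them. A function on a disc may have no closed
scalarization.
\\
(c) For the second order cone $\cb{(s, y) \in \R \times H \colon \norm{y} \leq s}$ over a
Hilbert space $H$, every interior point of $C^-$ gives a closed scalarization, whatever $X$
is.
\\
(d) Reflexivity of $Z$ is not the right condition. Let $Z$ be the Sobolev space $H^1(0,1)$
and $C$ the cone of non-negative functions. Then $C^-$ consists of the non-positive
measures on $[0,1]$, on which the dual norm is equivalent to the total mass. So $V$ is
isomorphic to the space of all signed measures, and theorem \ref{ThmNonRefl} applies in
this Hilbert space.
\end{example}

\subsection{A duality gap for every objective}

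\begin{theorem}
\label{ThmGap} For a Banach space $Z \neq \cb{0}$, the following are equivalent:
\\
(a) $Z$ is not reflexive;
\\
(b) there is a Lipschitz convex $f \colon Z \to [0, \infty)$ with $f \geq \norm{\cdot} - 1$,
vanishing exactly at $0$, such that for every $p \in Z^*\bs\cb{0}$
\[
-\infty < \sup_{\lambda \geq 0} \inf_{z \in Z} \big(-p(z) + \lambda f(z)\big)
< \inf\cb{-p(z) \colon f(z) \leq 0} = 0;
\]
(c) there are bounded closed convex sets $K_1 \supseteq K_2 \supseteq \ldots$ in $Z$ with
intersection $\cb{0}$ such that $\inf_n \sigma_{K_n}(p) > 0$ for every $p \in
Z^*\bs\cb{0}$.
\end{theorem}

{\sc Proof.} (a)$\Rightarrow$(b): We follow the proof of theorem \ref{ThmNonRefl} with $C =
\cb{0}$, for which \eqref{EqN} holds. The minorized elements are those of $Z$. None of them
is in $U$, since $0$ is a weak$^*$ cluster point of $(u_j)$. So we are in case B, and $E
\cap Z = \cb{0}$. Enumerate the constraints in \eqref{EqE} as $f_n \leq 0$, and put
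\[
f(z) = \max\Big\{0, \; \norm{z} - 1, \; \sup_n f_n(z)/n\Big\}.
\]
This function is Lipschitz and convex, it vanishes exactly at $0$, and $f \leq t$ on
$k(t)$. Letting $t \downarrow 0$ we get, for $\lambda \geq 0$ and $p \neq 0$,
\[
\inf_{z \in Z}\big(-p(z) + \lambda f(z)\big) \leq -\sigma_E(p) < 0.
\]
For $\lambda = \norm{p}$, the infimum is at least $-\norm{p}$.

(b)$\Rightarrow$(c): Let $K_n = \cb{f \leq 1/n}$ and $p \neq 0$. There are $\beta > 0$ and
points $z_\lambda$ with $p(z_\lambda) \geq \beta + \lambda f(z_\lambda)$ for all $\lambda
\geq 0$. For $\lambda \geq 2\norm{p}$ this implies $\norm{z_\lambda} \leq 2$, hence
$f(z_\lambda) \leq 2\norm{p}/\lambda$. So $\sigma_{K_n}(p) \geq \beta$ for all $n$.

(c)$\Rightarrow$(a): For $p \neq 0$ and small $\beta > 0$, the bounded closed convex sets
$K_n \cap \cb{p \geq \beta}$ are non-empty and decrease to $\emptyset$. They cannot be
weakly compact. \pend

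\begin{example}
In $Z = c_0$, one may take
\[
K_n = \cb{z \in B_Z \colon z_j \geq \norm{z}/i - 1/i^2 \; \text{ for } 1 \leq i \leq j \leq n}.
\]
The intersection is $\cb{0}$ since $z_j \to 0$. Given $p \in \ell^1\bs\cb{0}$, choose $m$
and $y \in B_Z$ supported in $\cb{1, \ldots, m-1}$ with $p(y) > 2\sum_{j \geq m}|p_j|$. For
$n \geq m$, the vector $(y + 1_{\cb{m, \ldots, n}})/(2m^2)$ belongs to $K_n$. Hence
$\sigma_{K_n}(p) \geq p(y)/(4m^2)$ for all $n$.
\end{example}

\subsection{Symmetric values and quasi-reflexivity}

Let $C = \cb{0}$. We call a closed convex proper function balanced if $g(x) = -g(x)
\subseteq B_Z$ for all $x$. Put $d = \dim Z^{**}/Z \in \cb{0, 1, \ldots, \infty}$. The
space $Z$ is called quasi-reflexive if $d < \infty$. The next theorem shows that the lack of
symmetry in \eqref{EqE} cannot be avoided in general.

\begin{theorem}
\label{ThmSym} (a) Let $d < \infty$, let $g \colon X \to \Q$ be balanced and $x_1, \ldots,
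x_m \in X$. Every linear subspace $L \subseteq Z^*$ with $\dim L > md$ contains some $p
\neq 0$ such that $\vp_{g,p}$ is l.s.c.\ at $x_1, \ldots, x_m$.
\\
(b) Let $Z$ be separable, and let $L \subseteq Z^*$ be a linear subspace with $\dim L \leq
d$, where $L = Z^*$ is allowed if $d = \infty$. Then there is a balanced $g \colon \R \to
\Q$ with $g(0) = \cb{0}$ such that no $\vp_{g,p}$ with $p \in L\bs\cb{0}$ is l.s.c.\ at $0$.

In particular, a separable Banach space is quasi-reflexive if and only if every balanced
function on $\R$ has a closed scalarization.
\end{theorem}

{\sc Proof.} (a) We may assume $x_i \in \cl\dom g$ for all $i$. Let $E_i \subseteq Z^{**}$
be the intersection of the weak$^*$ closures of the sets $A_n(x_i)$. It is symmetric, convex
and weak$^*$ compact, with $E_i \cap Z = g(x_i)$ and $\sigma_{E_i} = h_{x_i}$. Thus
$s_i(\xi) = \sup_{e \in E_i}\xi(e)$ is a continuous seminorm on $Z^{***}$ which extends
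$h_{x_i}$. Let $N \subseteq Z^{***}$ be the annihilator of $Z$, so $\dim N = d$. We claim
\begin{equation}
\label{EqExt} \forall p \in Z^* \; \exists \nu \in N \colon \quad
s_i(p + \nu) \leq \sigma_{g(x_i)}(p).
\end{equation}
Indeed, let $F$ be the span of $E_i$ and $\mu$ the gauge of $E_i$. On $F \cap Z$ we have $p
\leq \sigma_{g(x_i)}(p)\,\mu$. The Hahn--Banach theorem gives a linear extension $\xi$ to
$F$ with the same bound. The functional $\xi - p$ on $F$ vanishes on $F \cap Z$. Since
$Z^{**}/Z$ is finite dimensional, it is the restriction of some $\nu \in N$. This proves
\eqref{EqExt}.

Fix a Euclidean norm $|\cdot|$ on $N$. Let $\nu_i(p)$ be the unique minimizer of $\nu
\mapsto s_i(p + \nu) + |\nu|^2$ on $N$. The map $\nu_i$ is odd. It is continuous by
uniqueness and the bound $|\nu_i(p)|^2 \leq s_i(p)$. By the Borsuk--Ulam theorem, there is
a unit vector $p \in L$ with $\nu_1(p) = \ldots = \nu_m(p) = 0$. For $\nu \in N$ and $0 < t
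< 1$ it follows that
\[
s_i(p) \leq s_i(p + t\nu) + t^2|\nu|^2 \leq (1-t)s_i(p) + t\,s_i(p + \nu) + t^2|\nu|^2.
\]
Dividing by $t$ and letting $t \downarrow 0$ gives $s_i(p) \leq s_i(p + \nu)$. Now
\eqref{EqExt} yields $h_{x_i}(p) \leq \sigma_{g(x_i)}(p)$, as desired.

(b) There is a finite or infinite sequence $(e_i)$ in $Z^{**}$ which is linearly
independent modulo $Z$ and separates the points of $L$. If $\dim L < \infty$, we slightly
perturb $\dim L$ vectors of $Z$ which separate the points of $L$. Otherwise $d = \infty$,
and we perturb a dense sequence in the unit sphere of $Z$ by vectors of norm at most $1/2$
which are independent modulo $Z$.

Let $\delta_n > 0$ be the least distance from $Z$ of a vector $\sum_{i \leq n}\alpha_i e_i$
with $\max_i|\alpha_i| = 1$. These numbers do not increase with $n$. Choose $\eta_i > 0$
with $\eta_i\norm{e_i} \leq 2^{-i}\min\cb{1, \delta_i}$, and put
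\[
K = \Big\{\sum_i \alpha_i e_i \colon |\alpha_i| \leq \eta_i\Big\} \subseteq B_{Z^{**}}.
\]
This set is symmetric, convex and norm compact, and $\sigma_K > 0$ on $L\bs\cb{0}$.
Moreover, $K \cap Z = \cb{0}$. This is clear for a finite sequence. For an infinite one,
$\sum_i \alpha_i e_i \in K \cap Z$ implies $\delta_n\max_{i \leq n}|\alpha_i| \leq
2^{-n}\delta_n$ for all $n$.

By separation, the open half spaces $\cb{z \colon u(z) > \sigma_K(u)}$, $u \in B_{Z^*}$,
cover $Z\bs\cb{0}$. As $Z$ is separable, a sequence $(u_n)$ of such functionals suffices.
Apply proposition \ref{PropBidual} with $f_n(e) = |e(u_n)| - \sigma_K(u_n)$. Then $E
\supseteq K$ and $E \cap Z = \cb{0}$. The function $g = k$ is balanced, $g(0) = \cb{0}$,
and $h_0 \geq \sigma_K > 0$ on $L\bs\cb{0}$.

The final statement follows from (b) with $L = Z^*$, and from (a) applied to the at most
two endpoints of $\dom g$. \pend

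\medskip Part (b) is the only place where one of our characterizations needs separability.
We do not know whether it can be dropped there for $L = Z^*$.

\section{Appendix}

\subsection{Convex functions}

An improper closed convex function has no finite values, and a proper one has a continuous
affine minorant. A convex function which is bounded above on a non-empty open set agrees
with its l.s.c.\ hull on the interior of its domain. A proper weak$^*$ l.s.c.\ sublinear
function on $Z^*$ is the support function of the set of its minorants in $Z$. See
\cite[chapter 2]{Zalinescu02}.

In finite dimensions, a convex function agrees with its l.s.c.\ hull on the relative
interior of its domain, and the hull of a proper convex function is proper. A finite convex
function on a relatively open convex set is continuous. See \cite[sections 7 and
10]{Rockafellar70}.

\subsection{Banach spaces and topology}

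Let $Z$ be a Banach space. A convex subset of $Z^*$ is weak$^*$ closed if its intersections
with all balls $nB_{Z^*}$ are (Krein--\v{S}mulian). The ball $B_Z$ is weak$^*$ dense in
$B_{Z^{**}}$ (Goldstine). If $Z$ is not reflexive and $0 < \vartheta < 1$, then there are
$y_m \in B_Z$ and $w_j \in B_{Z^*}$ with $w_j(y_m) \geq \vartheta$ for $j \leq m$ and
$w_j(y_m) = 0$ for $j > m$ (James \cite{James64}). All three results can be found in
\cite{Megginson98}.

A continuous odd map from the unit sphere of $\R^{n+1}$ into $\R^n$ has a zero
(Borsuk--Ulam). The extreme points of a compact convex subset of $\R^m$ form a $G_\delta$
set, and every uncountable $G_\delta$ subset of $\R^m$ includes a homeomorphic copy of the
Cantor set.

\end{document}
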